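# The Exact Cost of Non-Gaussian Projections in Compressive Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive learning minimises a loss over the row span of a $k\times d$ random matrix. For a convex loss and a Gaussian matrix, the number of rows needed to reach a target loss is known to be a statistical dimension $\delta$. We determine the worst-case cost of using i.i.d. entries from any other fixed symmetric law with unit variance. Each law has an efficiency $\mathrm{eff}\in[0,1]$, given by a variational formula. With probability tending to one as $k$ grows, $k$ rows succeed on any given convex problem with $\delta\le(\mathrm{eff}-\epsilon)k$, whatever its dimension and sample size, and they fail on some Chebyshev regression problem with $\delta\le(\mathrm{eff}+\epsilon)k$. The efficiency is positive exactly for subgaussian laws, and we characterise when it equals one. Positive excess kurtosis always has a cost, and sparse signs are fully efficient exactly when their density is at least $1/3$. For $\ell_p$ regression with fixed $1<p<\infty$ we prove a dichotomy instead. A finite moment of order $\max(2,p)$ gives the Gaussian guarantee up to factors $1+\epsilon$ in the number of rows and in the loss. Without that moment, no number of rows depending only on $\delta$ suffices.

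## 1 Introduction

Random projection is a cheap way to make a high dimensional learning problem small. Its user must choose how many projections to take and which distribution to draw them from. Gaussian matrices have an exact theory, while discrete and sparse matrices are easier to store and apply. It is therefore natural to ask how many more projections the cheaper choice needs.

Kabán [8] asked whether learning requires the strong conditions on the projection that distance preservation and sparse recovery require. For least squares she bounded the expected excess risk using only four moments of the entries, with no logarithm of the sample size. Her bound grows with the kurtosis, which led her to suggest that platykurtic laws make better projections than leptokurtic ones. She also noted that the sparse matrix of Achlioptas [1] has exactly the Gaussian kurtosis, and she asked whether subgaussianity is needed for high probability guarantees.

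An upper bound cannot show that one distribution is worse than another. In this paper we give matching upper and lower bounds on the number of projections needed over all convex losses, for every symmetric entry law with unit variance. The answer depends on the whole cumulant generating function of the law. We then show that this dependence disappears for $\ell_p$ regression with $1<p<\infty$, where the finiteness of a single moment decides the matter.

### 1.1 Preliminaries

Throughout, $\xi$ is a symmetric random variable. It has unit variance unless stated otherwise. The $k\times d$ matrix $R$ has i.i.d. entries distributed as $\xi$. We write $g,h$ for independent standard Gaussian vectors, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{L_q}$ for the moment norms. The inputs $x_1,\dots,x_N$ are the columns of a fixed matrix $X$. We put $\Sigma=XX^T/N$ and $\|v\|_\Sigma^2=v^T\Sigma v$.

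A problem consists of a convex function $L:\mathbb R^d\to\mathbb R$ and a target $t>\inf L$. The best loss available after compression is
$$L_R^*=\inf_{u\in\mathbb R^k}L(R^Tu).$$
For example, if $L(v)=\|v-w\|_\Sigma$, then $(L_R^*)^2$ is the bias term of compressive least squares. With noise variance $\gamma$, the excess risk given $R$ is at most $\gamma k/N+(L_R^*)^2$. This paper concerns the approximation error $L_R^*$ only.

Let $\Pi_C$ denote the Euclidean projection onto a closed convex cone $C$. It is 1-Lipschitz, and
$$\|\Pi_Cv\|=\max\{x^Tv:x\in C,\ \|x\|\le1\},\qquad \nabla\|\Pi_Cv\|^2=2\Pi_Cv. \tag{1}$$
The statistical dimension of $C$ is $\delta(C)=\mathrm E\|\Pi_Cg\|^2$. The Gaussian Poincaré inequality gives $(\mathrm E\|\Pi_Cg\|)^2\ge\delta(C)-1$. To a problem we attach
$$C(L,t)=\{x:\ x^Tv\le0\text{ whenever }L(v)<t\},\qquad \delta(L,t)=\delta(C(L,t)).$$
The set $\{L<t\}$ is open and convex, so the separation theorem gives
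$$L_R^*<t\iff C(L,t)\cap\ker R=\{0\}. \tag{2}$$
For Gaussian $R$, this event changes from unlikely to likely at $k=\delta\pm O(\sqrt\delta+1)$, where $\delta=\delta(L,t)$ [6, 2]. Thus $\delta(L,t)$ is the Gaussian cost of the problem.

One estimate will be used repeatedly. If $\nu$ is a seminorm and $L(w+v)\le t_0+\nu(v)$ for all $v$, then for $t>0$,
$$\|\Pi_{C(L,t_0+t)}v\|\le\|w\|\,\nu(v)/t. \tag{3}$$
Indeed, if $x$ lies in this cone, $\|x\|\le1$ and $\nu(v)<t$, then $x^Tv\le-x^Tw\le\|w\|$. For least squares, (3) gives $\delta(L,t)\le\|w\|^2\mathrm{Tr}(\Sigma)/t^2$, in terms of the quantity that governs the bound in [8].

We write $S\le_{cx}S'$ if $\mathrm Ef(S)\le\mathrm Ef(S')$ for all convex $f$. For symmetric integrable variables it suffices to check $f(y)=(y-t)_+$ with $t\ge0$. For vectors with independent coordinates, the order of the coordinates implies the order of the vectors [16].

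We also need the following consequence of Mendelson's small-ball method [11].

**Lemma 1** *There is $c_0>0$, depending only on the law of $\xi$, such that for every closed convex cone $C$,*
$$\mathrm E\|\Pi_C(k^{-1/2}R^T\mathbf 1)\|\le c_0\sqrt k\quad\Longrightarrow\quad \Pr(C\cap\ker R\ne\{0\})\le e^{-c_0k}.$$

To see this, let $r$ be a row of $R$ and let $W$ denote the expectation on the left. Suppose that $\Pr(|r^Tx|\ge2a)\ge b$ for all unit $x$. By [18, Proposition 5.1], with probability at least $1-e^{-z^2/2}$, all unit $x\in C$ satisfy $\|Rx\|\ge ab\sqrt k-2W-az$. The inequalities of Jensen and Khintchine give $\mathrm E|r^Tx|\ge\mathrm E|\xi|/\sqrt2$, so the Paley–Zygmund inequality supplies $a,b>0$. Now take $z=b\sqrt k/2$.

### 1.2 Prior work and motivation

Compressive least squares was analysed through the Johnson–Lindenstrauss lemma in [9], and through moments in [8]; see also [17]. The argument of [8] evaluates the predictor $R^TRw/k$, for which
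$$\mathrm E\|w-R^TRw/k\|_\Sigma^2=\frac1k\Big(\|w\|_\Sigma^2+\|w\|^2\mathrm{Tr}(\Sigma)+\kappa\sum_jw_j^2\Sigma_{jj}\Big),\qquad\kappa=\mathrm E\xi^4-3.$$
(The simplified bound printed in [8] should be read with $\max(\kappa,0)$ in place of $\kappa$.) Dereziński et al. [4] found the expected bias with its sharp constant, for subgaussian entries and stable rank exceeding $k$ by a constant factor. Reeve and Kabán [14] treated more general losses under a Johnson–Lindenstrauss assumption.

The reduction (2) is known; see for instance [3]. It leads to the question of when a random kernel misses a convex cone. Beyond the Gaussian case, the closest results are of three kinds.

- Oymak and Tropp [13] showed that the transition is at $\delta\pm o(d)$ for symmetric independent entries with, for example, five moments. This is informative when $\delta$ is comparable to $d$, whereas compression aims at $k\ll d$.
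- For subgaussian rows, a constant multiple of $\delta$ rows suffices in any dimension [12]. The multiple in [7] has order $K^2\log K$, where $K$ is the $\psi_2$ norm, with an unspecified prefactor.
- When the cone is a subspace, Webb and Lynch-Davies [19] obtained a leading constant that is sharp over the class of all isotropic rows with a given subgaussian constant.

These results do not determine the worst-case cost of a given entry law, or say which laws cost nothing. We answer both questions.

## 2 Main Result

Let $\psi(\theta)=\log\mathrm Ee^{\theta\xi}$ and $\sigma_\xi^2=\sup_{\theta>0}2\psi(\theta)/\theta^2$. The law is subgaussian when $\sigma_\xi<\infty$. For a square integrable random variable $A$, define
$$[A]^2=\sup_{\theta>0}\frac{2\,\mathrm E\psi(\theta A)}{\theta^2}.$$
Let $\mathcal Z$ be the family of finite sums $\sum_jx_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$ and $\sum_jx_j^2=1$. The **efficiency** of $\xi$ is
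$$\mathrm{eff}=\inf_{Z\in\mathcal Z}\ \sup_{A=f(Z)\ne0}\ \frac{(\mathrm E[AZ])^2}{[A]^2}. \tag{4}$$
If $\xi$ is not subgaussian, Jensen's inequality gives $[A]=\infty$ for $A\ne0$, so $\mathrm{eff}=0$.

**Theorem 1 (Exact worst-case cost of an entry law)** *Let $\xi$ be symmetric with unit variance, and let $\epsilon>0$.*

*(a) There is $c>0$, depending only on $\epsilon$ and the law of $\xi$, such that for all $k,d$, all convex $L:\mathbb R^d\to\mathbb R$ and all $t>\inf L$,*
$$\delta(L,t)\le(\mathrm{eff}-\epsilon)k\quad\Longrightarrow\quad\Pr(L_R^*<t)\ge1-2e^{-ck}.$$

*(b) For every large $k$ there is a finite data set whose Chebyshev loss $L(v)=\max_n|1-x_n^Tv|$ has minimum zero and satisfies*
$$\delta(L,t)\le(\mathrm{eff}+\epsilon)\,k/t^2\qquad(0<t\le1),$$
*while $\Pr(L_R^*=1)\to1$ as $k\to\infty$. If $\xi$ is not subgaussian, one can arrange $\delta(L,t)\le6/t^2$.*

In the worst case, one projection drawn from $\xi$ is therefore worth $\mathrm{eff}$ Gaussian projections. Neither $d$ nor $N$ appears in part (a), and $L$ need not be smooth or strongly convex. In part (b) the data can be fitted exactly, yet no compressed predictor improves on $v=0$.

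Formula (4) is a signal-to-noise ratio. The variable $Z$ is the inner product of a row with a direction that the learner needs, and $A$ is the weight that the learner gives to this row. The numerator measures progress in that direction. The denominator measures the noise added to the other coordinates, as judged by the loss most sensitive to its tails. The predictor $R^TRw/k$ corresponds to $A=Z$. We evaluate (4) in Section 4.1.

## 3 Proof of Theorem 1

Suppose first that $\xi$ is subgaussian. Since $\psi$ is even and convex, $[A]$ is monotone in $|A|$ and does not increase under conditional expectation. It is also a norm: apply convexity of $\psi$ with weights proportional to $[A]$ and $[A']$. Fatou's lemma as $\theta\to0$, and the definition of $\sigma_\xi$, give
$$\|A\|_{L_2}\le[A]\le\sigma_\xi\|A\|_{L_2}. \tag{5}$$
In particular $\sigma_\xi^{-2}\le\mathrm{eff}\le1$.

For $u\in\mathbb R^m$ put $S_u=\sum_iu_i\xi_i$. Let $\sigma(u)$ be the least $s\in[0,\infty]$ such that $\mathrm Ee^{\theta S_u}\le e^{s^2\theta^2/2}$ for all $\theta>0$. If $\hat A$ is a uniformly chosen coordinate of $a\in\mathbb R^m$, then
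$$\sigma(a/\sqrt m)=[\hat A]. \tag{6}$$
So $\sigma(\cdot)$ is a norm, and $\|u\|\le\sigma(u)\le\sigma_\xi\|u\|$.

The lemmas stated in this section are proved in Subsection 3.1.

**Part (a).** We reveal the rows in blocks and follow the statistical dimension of what remains of the cone. For Gaussian rows, the conic Crofton formula [2] shows that each row removes about one unit. We show that a row drawn from $\xi$ removes at least about $\mathrm{eff}$ units.

Let $C$ be a closed convex cone with projection $\Pi$ and $\delta=\delta(C)>0$. Let $Q$ be a block of $m$ rows, independent of $h$, and define
$$Y(C,Q)=\delta-\mathrm E_h\min_{\|u\|^2\le m/\delta}\|\Pi(h-Q^Tu)\|^2.$$
By (1), $\|\Pi_{C\cap\ker Q}h\|\le\|\Pi(h-Q^Tu)\|$ for every $u$. By convexity, $Y\le2\sqrt{m/\delta}\,\mathrm E_h\|Q\Pi h\|$. Hence
$$0\le Y(C,Q)\le\delta(C)-\delta(C\cap\ker Q),\qquad\mathrm EY^2\le4m^2. \tag{7}$$
These facts and the next lemma use only unit variance.

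**Lemma 2** *Let $a,\epsilon,\delta_0>0$. Suppose that $\mathrm EY(C',Q)\ge am$ for every closed convex cone $C'\subseteq C$ with $\delta(C')\ge\delta_0$. If $R$ has $nm$ rows and $\delta(C)\le(a-\epsilon)nm$, then*
$$\Pr\big(\delta(C\cap\ker R)\ge\delta_0\big)\le e^{-\epsilon^2n/8}.$$

To bound $\mathrm EY$ from below, we choose the weights $u$ from a finite set of vectors with small coordinates.

**Lemma 3** *Let $\xi$ be subgaussian and $\epsilon>0$. There are $\beta\in(0,1)$ and a finite set $\Gamma\subset\mathbb R$ containing $0$ such that, for all large $m$, the set $U=\{u\in m^{-1/2}\Gamma^m:\sigma(u)\le\beta\}$ satisfies*
$$\mathrm E\max_{u\in U}u^TQx\ge(\sqrt{\mathrm{eff}}-\epsilon)\sqrt m\,\|x\|$$
*for all $d$ and all $x\in\mathbb R^d$. Without subgaussianity, the same holds with $\|u\|$ in place of $\sigma(u)$ and $1$ in place of $\mathrm{eff}$.*

For such weights, the central limit theorem can be upgraded to an exact comparison. Exactness is what lets the comparison pass to $d$ coordinates with no loss in $d$. In the next two lemmas the variance of $\xi$ may be any number in $(0,1]$.

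**Lemma 4** *Let $\xi$ be subgaussian, $\beta\in(0,1)$ and $s_0>0$. Let $T:\mathbb R\to\mathbb R$ be odd and Lipschitz, with $T(y)\ge y$ for $y\ge0$ and $\lim_{y\to\infty}T(y)/y>s_0$. There is $\eta>0$ such that, for vectors $u$ of any length,*
$$\|u\|\le\beta,\quad\sigma(u)\le s_0,\quad\|u\|_\infty\le\eta\quad\Longrightarrow\quad S_u\le_{cx}T(g_1).$$

For a step size $s>0$, define $D_h(v)\ge0$ by
$$\|\Pi(h-sv)\|^2=\|\Pi h\|^2-2s\,v^T\Pi h+D_h(v)^2. \tag{8}$$
The remainder is nonnegative by convexity. The next lemma bounds it even when $u$ is chosen after seeing $Q$ and $h$.

**Lemma 5** *Let $T$ be odd and $\Lambda$-Lipschitz, acting on vectors coordinatewise. Let $U\subset\mathbb R^m$ be finite and nonempty, with $S_u\le_{cx}T(g_1)$ for all $u\in U$. Then*
$$\Big(\mathrm E\max_{u\in U}D_h(Q^Tu)^2\Big)^{1/2}\le\Big(\mathrm E\|\Pi(h+sT(g))\|^2-\delta\Big)^{1/2}+s\Lambda\big(\sqrt{2\log|U|}+2\big).$$

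We now prove (a). We may assume $\epsilon<\mathrm{eff}$, since otherwise the hypothesis can hold only when $C(L,t)=\{0\}$. In particular $\xi$ is subgaussian.

Apply Lemma 3 with $\epsilon/8$, and put $b=(\sqrt{\mathrm{eff}}-\epsilon/8)\sqrt m$. Fix $m$ so large that Lemma 4, with $T(y)=y$ and $s_0=\beta$, applies to every $u\in U$. From now on $m$ and $U$ depend only on $\epsilon$ and the law.

Take $s=b/\sqrt\delta$, and let $u\in U$ maximise $u^TQ\Pi h$. The vector $su$ is admissible in the definition of $Y$. By homogeneity, $\mathrm E\|\Pi(h+sg)\|^2=(1+s^2)\delta$. So (8) and Lemma 5 give, for every cone with $\delta\ge1$,
$$\mathrm EY\ge b^2\left[2\sqrt{1-\frac1\delta}-\Big(1+\frac{\sqrt{2\log|U|}+2}{\sqrt\delta}\Big)^2\right].$$
The bracket tends to one as $\delta\to\infty$, and $b^2\ge(\mathrm{eff}-\epsilon/4)m$. Hence there is a constant $\delta_0$ such that $\mathrm EY\ge(\mathrm{eff}-\epsilon/3)m$ whenever $\delta\ge\delta_0$.

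Use the first $n=\lfloor(1-\epsilon/4)k/m\rfloor$ blocks of $R$. For large $k$ we have $\delta(L,t)\le(\mathrm{eff}-2\epsilon/3)nm$. By Lemma 2, except with probability $e^{-\epsilon^2n/72}$, the remaining cone $C'$ has $\delta(C')<\delta_0$.

Let $R_1$ consist of the other $k_1\ge\epsilon k/4$ rows, and condition on $C'$. Apply Lemma 4 to $u=\mathbf 1/(2\sigma_\xi\sqrt{k_1})$, with $T(y)=y$ and $\beta=s_0=1/2$. For large $k$ it gives
$$\mathrm E\|\Pi_{C'}(k_1^{-1/2}R_1^T\mathbf 1)\|\le2\sigma_\xi\sqrt{\delta_0}\le c_0\sqrt{k_1}.$$
By Lemma 1, $C'\cap\ker R_1=\{0\}$ except with probability $e^{-c_0k_1}$. Together with (2), this proves (a) for large $k$. Decreasing $c$ makes the claim trivial for the remaining $k$.

**Part (b).** We build a loss that measures the subgaussian constant of the projection noise.

**Lemma 6** *Let $\xi$ have unit variance, and let $\omega$ be a norm on $\mathbb R^k$ with $\omega(u)<\sigma(u)$ for all $u\ne0$, where $\sigma(u)$ may be infinite. There are $n$ and a norm $\nu(v)=\max_l|a_l^Tv|$ on $\mathbb R^n$, with finitely many $a_l$, such that $\mathrm E\nu(g)^2\le1+1/k$ and*
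$$\Pr\big(\nu(R_2^Tu)\ge\omega(u)\text{ for all }u\big)\ge1-1/k.$$
*Here $R_2$ is $k\times n$ with i.i.d. entries distributed as $\xi$.*

We first find a unit vector $x_0$, a number $\rho$ and a norm $\omega$ as in Lemma 6 such that, with probability tending to one,
$$|u^TR_0x_0|\le\rho\,\omega(u)\quad\text{for all }u\in\mathbb R^k. \tag{9}$$
Here $R_0$ has $k$ rows and i.i.d. entries distributed as $\xi$.

If $\xi$ is not subgaussian, then $\sigma(u)=\infty$ for $u\ne0$. Take $x_0=1\in\mathbb R$, $\rho=1$ and $\omega(u)=k\|u\|$. Then (9) follows from Markov's inequality.

If $\xi$ is subgaussian, fix a small $\eta>0$. Choose $x_0$ so that the corresponding $Z\in\mathcal Z$ satisfies $\mathrm E[AZ]\le(\sqrt{\mathrm{eff}}+\eta)[A]$ for all $A=f(Z)$. The coordinates of $R_0x_0$ are independent copies of $Z$. So the quadratic Wasserstein distance $\Delta_k$ between their empirical law and the law of $Z$ tends to zero in probability.

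Condition on $R_0$ and fix $u$. Let $(\hat A,\hat Z)=(\sqrt k\,u_I,(R_0x_0)_I)$, with $I$ a uniform index, and couple this pair with $Z$ so that $\|\hat Z-Z\|_{L_2}=\Delta_k$. Apply the choice of $x_0$ to $A=\mathrm E[\hat A\mid Z]$. By (5) and (6),
$$k^{-1/2}u^TR_0x_0=\mathrm E[\hat A\hat Z]\le\mathrm E[AZ]+\Delta_k\|\hat A\|_{L_2}\le(\sqrt{\mathrm{eff}}+\eta+\Delta_k)\,\sigma(u).$$
Hence (9) holds with $\omega=(1-\eta)\sigma$ and $\rho=\sqrt k(\sqrt{\mathrm{eff}}+2\eta)/(1-\eta)$.

In either case, take $\nu$ from Lemma 6 and let the inputs be the vectors $(x_0,\pm\rho a_l)$. The loss is
$$L(v',v'')=|1-x_0^Tv'|+\rho\,\nu(v''),$$
which vanishes at $w=(x_0,0)$. Write $R=(R_0,R_2)$. With probability tending to one, every $u$ satisfies
$$L(R^Tu)\ge1-|u^TR_0x_0|+\rho\,\omega(u)\ge1=L(0).$$
On the other hand, (3) gives $\delta(L,t)\le(1+\rho\sqrt{1+1/k})^2/t^2$. This is at most $(\mathrm{eff}+\epsilon)k/t^2$ for small $\eta$ and large $k$, and at most $6/t^2$ when $\rho=1$. ■

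### 3.1 Proofs of Lemmas 2–6

*Proof of Lemma 2.* Let $C_i$ be the cone that remains after the blocks $Q_1,\dots,Q_i$. Put $Y_i=Y(C_{i-1},Q_i)/m$ if $\delta(C_{i-1})\ge\delta_0$, and $Y_i=a$ otherwise. For $y\ge0$ we have $e^{-y}\le1-y+y^2/2$, so (7) gives
$$\mathrm E[e^{-\theta Y_i}\mid Q_1,\dots,Q_{i-1}]\le e^{-\theta a+2\theta^2}\qquad(\theta>0).$$
If $\delta(C_n)\ge\delta_0$, then $\sum_iY_i\le\delta(C)/m\le(a-\epsilon)n$, again by (7). Markov's inequality with $\theta=\epsilon/4$ finishes the proof. ■

*Proof of Lemma 3.* The family $\{Z^2:Z\in\mathcal Z\}$ is uniformly integrable. Indeed, truncating $\xi$ splits each $Z$ into a term with uniformly bounded fourth moment and a term with uniformly small variance.

We may assume $\epsilon<1$ and $\|x\|=1$. Put $\eta=\epsilon/5$ and $\beta=1-\eta/2$. The coordinates $Z_i$ of $Qx$ are independent copies of some $Z\in\mathcal Z$. By (4) there is $A=f(Z)$ with $[A]=1-\eta$ and $\mathrm E[AZ]\ge\sqrt{\mathrm{eff}}-2\eta$.

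By (5), $\Pr(|A|>B)\le B^{-2}$. By Cauchy–Schwarz and uniform integrability, there is $B$ independent of $Z$ such that $\mathrm E[|AZ|\mathbf 1_{|A|>B}]\le\eta$. Set $A$ to zero where $|A|>B$, and round it towards zero to the grid $\Gamma=\eta\mathbb Z\cap[-B,B]$. The new $A=f(Z)$ satisfies $[A]\le1-\eta$ and $\mathrm E[AZ]\ge\sqrt{\mathrm{eff}}-4\eta$.

Put $u_i=f(Z_i)/\sqrt m$. Let $p_a$ and $\hat p_a$ be the probability and the empirical frequency of the value $a\in\Gamma$. By (6),
$$\sigma(u)^2\le(1-\eta)^2+\sigma_\xi^2B^2\sum_{a\in\Gamma}|\hat p_a-p_a|.$$
The sum has mean at most $|\Gamma|/\sqrt m$, so $\Pr(u\notin U)\to0$ uniformly in $Z$. Use this $u$ when it lies in $U$, and use $0$ otherwise. Then
$$m^{-1/2}\,\mathrm E\max_{u'\in U}u'^TQx\ge\mathrm E[AZ]-B\Pr(u\notin U)^{1/2}\ge\sqrt{\mathrm{eff}}-5\eta$$
for large $m$.

For the last assertion, repeat the argument with $\|\cdot\|_{L_2}$ in place of $[\cdot]$ and $1$ in place of $\sigma_\xi$, starting from $A=(1-\eta)Z$. ■

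*Proof of Lemma 4.* We must show that $\mathrm E(S_u-t)_+\le\mathrm E(T(g_1)-t)_+$ for $t\ge0$. By Chernoff's bound and the growth of $T$, there is $t_0$ independent of $u$ such that
$$\Pr(S_u>y)\le e^{-y^2/(2s_0^2)}\le\Pr(T(g_1)>y)\qquad(y\ge t_0).$$
Integrating settles the case $t\ge t_0$.

For $0\le t\le t_0$, the Berry–Esseen bound in the Wasserstein distance of order one gives
$$\mathrm E(S_u-t)_+\le\mathrm E(\beta g_1-t)_++C\eta\,\mathrm E|\xi|^3/\mathrm E\xi^2,$$
with $C$ absolute. Also $\mathrm E(T(g_1)-t)_+\ge\mathrm E(g_1-t)_+$. The difference $\mathrm E(g_1-t)_+-\mathrm E(\beta g_1-t)_+$ has a positive minimum on $[0,t_0]$, so a small enough $\eta$ works. ■

*Proof of Lemma 5.* Fix $h$. The function $D_h^2$ is convex and nonnegative, and its gradient is $2s^2$-Lipschitz. Therefore $\|\nabla D_h^2\|^2\le4s^2D_h^2$, so $D_h$ is $s$-Lipschitz.

Put $F=D_h(T(g))$, $\ell=s\Lambda$ and $\mu=(\mathrm E_gF^2)^{1/2}$. Gaussian concentration gives $\Pr(F>\mu+\ell y)\le e^{-y^2/2}$ for $y\ge0$. Let $\lambda=\sqrt{2\log|U|}$ and $\zeta=(\mu+\ell\lambda)^2$.

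For each $u$, the coordinates of $Q^Tu$ are independent copies of $S_u$. Since $(D_h^2-\zeta)_+$ is convex,
$$\begin{aligned}\mathrm E_Q\max_{u\in U}D_h(Q^Tu)^2&\le\zeta+|U|\,\mathrm E_g(F^2-\zeta)_+\\&\le\zeta+|U|\int_\lambda^\infty2\ell(\mu+\ell y)e^{-y^2/2}\,dy\\&\le\zeta+\sqrt{2\pi}\,\ell\mu+2\ell^2\ \le\ \big(\mu+\ell(\lambda+2)\big)^2.\end{aligned}$$
As $T(g)$ is symmetric, (8) gives $\mathrm E_h\mu^2=\mathrm E\|\Pi(h+sT(g))\|^2-\delta$. Minkowski's inequality in $h$ completes the proof. ■

*Proof of Lemma 6.* For $\theta>0$ consider the Orlicz norm
$$\nu_\theta(v)=\inf\Big\{s>0:\ \frac1n\sum_{j=1}^n\cosh(\theta v_j/s)\le e^{\theta^2/2}\Big\}.$$
Convexity gives $\nu_\theta(g)\le\max(1,M_\theta)$, where
$$M_\theta=\frac{n^{-1}\sum_j(\cosh(\theta g_j)-1)}{e^{\theta^2/2}-1}\longrightarrow1\quad\text{in }L_2\text{ as }n\to\infty.$$

If $\omega(u)=1$, then $\sigma(u)>1$, so $\mathrm E\cosh(\theta S_u)>e^{\theta^2/2}$ for some $\theta$. By monotone convergence, $u$ has a neighbourhood $O$ with
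$$\mathrm E\inf_{u'\in O}\cosh(\theta S_{u'})>e^{\theta^2/2}.$$
Cover $\{\omega=1\}$ by finitely many such neighbourhoods, and let $\nu$ be the maximum of the corresponding norms $\nu_\theta$.

Then $\limsup_n\mathrm E\nu(g)^2\le1$. By the law of large numbers over the $n$ columns of $R_2$, with probability tending to one we have $\nu(R_2^Tu)\ge1$ on all of $\{\omega=1\}$. Fix a large $n$. Finally, replace $\nu$ by a polyhedral norm between $\nu$ and $(1+\eta)\nu$, with $\eta$ small. ■

## 4 Discussion

### 4.1 On the kurtosis and the sparsity of the entries

We can now test the suggestion of [8] about kurtosis against the true cost.

**Theorem 2** *Let $\xi$ be symmetric with unit variance.*

*(a) The efficiency is positive if and only if $\xi$ is subgaussian. In that case $\sigma_\xi^{-2}\le\mathrm{eff}\le1$.*

*(b) The efficiency equals one if and only if*
$$\mathrm E\psi(\theta Z)\le\theta^2/2\qquad\text{for all }\theta>0\text{ and }Z\in\mathcal Z. \tag{10}$$
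*This holds when $\sigma_\xi=1$, and it fails when $\kappa>0$.*

*(c) Let $\xi$ equal $\pm\alpha^{-1/2}$ with probability $\alpha/2$ each, and zero otherwise. Then*
$$\frac1{\mathrm{eff}}=\sigma_\xi^2=\sup_{y>0}\frac{2\log(1-\alpha+\alpha\cosh y)}{\alpha y^2}.$$
*Thus $\mathrm{eff}=1$ exactly when $\alpha\ge1/3$, and $\mathrm{eff}\sim2\alpha\log(1/\alpha)$ as $\alpha\to0$.*

*(d) If $\xi$ is bounded, has a bounded density and has $\sigma_\xi>1$, then $\mathrm{eff}>\sigma_\xi^{-2}$.*

*Proof of Theorem 2.* Part (a) was noted after (4) and (5).

(b) Condition (10) says that $[Z]=1$ for all $Z\in\mathcal Z$. Taking $A=Z$ then gives $\mathrm{eff}=1$. Conversely, suppose that $\mathrm{eff}=1$ and fix $Z$. There are $A_n$ with $[A_n]=1$ and $\mathrm E[A_nZ]\to1$. Since $\|A_n\|_{L_2}\le1$, we have $A_n\to Z$ in $L_2$, and (5) gives $[Z]=1$.

Clearly $\sigma_\xi=1$ implies (10). For subgaussian $\xi$, the bound $|\psi(y)-y^2/2-\kappa y^4/24|\le Cy^6$ holds on all of $\mathbb R$. So
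$$\mathrm E\psi(\theta\xi)=\theta^2/2+\kappa\,\mathrm E[\xi^4]\,\theta^4/24+O(\theta^6),$$
which violates (10) when $\kappa>0$.

(c) Take $Z=\xi$. For $A=f(\xi)$ let $a=\mathrm E[\,|A|\mid\xi\ne0]$. Jensen's inequality gives $\mathrm E\psi(\theta A)\ge\alpha\psi(\theta a)$, so $[A]^2\ge\alpha a^2\sigma_\xi^2$. Also $(\mathrm E[A\xi])^2\le\alpha a^2$. Hence $\mathrm{eff}\le\sigma_\xi^{-2}$, and (a) gives equality.

If $\alpha\ge1/3$, then $\mathrm E\xi^{2j}\le3^{j-1}\le\mathrm Eg_1^{2j}$ for $j\ge1$, so $\sigma_\xi=1$, as in [1]. If $\alpha<1/3$, then $\kappa=1/\alpha-3>0$.

For the limit, put $\ell=\log(1/\alpha)$. When $y\le\ell/2$, the ratio in the supremum is at most $2(\cosh y-1)/y^2\le\alpha^{-1/2}$. When $y\ge\ell/2$, the logarithm equals $(y-\ell)_++O(1)$ uniformly. The supremum is therefore $(1+o(1))/(2\alpha\ell)$.

(d) The function $\phi(y)=2\psi(y)/y^2$ is analytic, equals $1$ at zero and vanishes at infinity. So it attains its maximum $\sigma_\xi^2$ at only finitely many points. We have $[Z]^2=\sup_\theta\mathrm E[Z^2\phi(\theta Z)]$.

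Suppose that $\mathrm E[Z_n^2\phi(\theta_nZ_n)]\to\sigma_\xi^2$. Pass to a subsequence along which $Z_n\to Z$ in law and $\theta_n\to\theta\in[0,\infty]$. The $Z_n$ have uniformly bounded fourth moments, and their densities are at most $\sqrt2$ times the supremum of the density of $\xi$ [15]. So $Z$ has a density and unit variance, and $\mathrm E[Z^2\phi(\theta Z)]=\sigma_\xi^2$. This is impossible. Hence $\mathrm{eff}\ge\inf_Z[Z]^{-2}>\sigma_\xi^{-2}$. ■

Every leptokurtic law therefore loses at least a constant factor on some convex problem. Negative kurtosis is no guarantee, however. A random sign mixed with a little Laplace mass has $\kappa$ close to $-2$ and efficiency zero. Part (d) shows that (4) does not reduce to $\sigma_\xi^{-2}$ in general.

The matrix of Achlioptas has $\alpha=1/3$, so it is the sparsest fully efficient member of its family. The same density is familiar from Johnson–Lindenstrauss bounds [1, 5]. Densities $1/10$ and $1/100$ cost factors of about $1.70$ and $9.45$.

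### 4.2 Gaussian guarantees from heavy-tailed R for $\ell_p$ and Lipschitz losses

The hard instances in Theorem 1 use a maximum over the data. For the averaged losses below, the cost disappears and subgaussianity is unnecessary.

**Theorem 3** *Fix $\epsilon\in(0,1)$, $1<p<\infty$ and a symmetric law $\xi\not\equiv0$. Put $q=\max(2,p)$. The limits in (a) and (b) are as $k\to\infty$, uniformly over all $d$, $N$ and all the stated problems with $\delta(L,t)\le(1-\epsilon)k$.*

*(a) If $\mathrm E|\xi|^q<\infty$ and $L(v)=\|y-X^Tv\|_p$, then $\Pr\big(L_R^*<(1+\epsilon)t\big)\to1$.*

*(b) Suppose that $\mathrm E\xi^2<\infty$, that $L$ is convex with $|L(v)-L(v')|\le\|v-v'\|_\Sigma$, and that $L(w)<t$. Then*
$$\Pr\Big(L_R^*\le t+\epsilon\|w\|\sqrt{\mathrm{Tr}(\Sigma)/k}\Big)\to1.$$

*(c) Suppose that $\mathrm E|\xi|^q=\infty$. For every $k$ there is an $\ell_p$ regression problem with $\min L=0$, $L(0)=1$ and $\delta(L,t)\le C_p/t^2$ for all $t>0$, such that $\Pr(L_R^*\ge1-\epsilon)\ge1-\epsilon$. The constant $C_p$ depends only on $p$.*

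Part (b) covers the average hinge, logistic and absolute losses. By (a) and (c), the four moments assumed in [8] are exactly what $\ell_4$ regression requires.

*Proof of Theorem 3.* In (a) and (b) we rescale $\xi$ to unit variance. Call a closed convex cone $C$ *$(q,H)$-tame* if
$$\big(\mathrm E\|\Pi_CW\|^2\big)^{1/2}\le H\|W_1\|_{L_q}$$
for every vector $W$ with i.i.d. symmetric coordinates. By (1), subcones inherit this property.

**Step 1: tame cones.** Let $q\ge2$, $\mathrm E|\xi|^q<\infty$, $M>0$ and $0<\varepsilon<1/16$. We show that $\Pr(C\cap\ker R\ne\{0\})\to0$, uniformly over $(q,M\sqrt k)$-tame cones with $\delta(C)\le(1-16\varepsilon)k$.

Absolute moments of order $q$ converge in the central limit theorem when the i.i.d. summands lie in $L_q$ [20]. So the quantile coupling gives
$$m^{-1/2}Q^T\mathbf 1=\|Q_{11}\|_{L_2}\,g+W,\qquad\|W_1\|_{L_q}\to0\quad(m\to\infty), \tag{11}$$
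for a block $Q$ with any fixed symmetric entry law in $L_q$. The coordinates of $W$ are i.i.d. and symmetric.

We choose constants in the following order.

1. Take $\beta$, $\Gamma$ and $U$ from the last assertion of Lemma 3, with accuracy $\varepsilon$. Let $B\ge1$ bound the absolute values of the elements of $\Gamma$.
2. Choose $K$ so that $\xi''=\xi\mathbf 1_{|\xi|>K}$ satisfies $B\|\xi''\|_{L_2}\le\varepsilon$. Put $\xi'=\xi-\xi''$.
3. Put $c_1=c_0^2\varepsilon/4$. Take $0<\eta\le\min(\varepsilon,c_1)$ so small that $(1+K)\sqrt{\eta/c_1}\,(\sqrt{2\log|\Gamma|}+2)\le\varepsilon$.
4. Put $T(y)=y+K\,\mathrm{sign}(y)(|y|-\tau)_+$. Take $\tau$ so large that $\zeta=M\|T(g_1)-g_1\|_{L_q}\le\varepsilon\eta/8$.

Let $k$ be large and $m=\lfloor\eta k\rfloor$. Consider a subcone of $C$ with projection $\Pi$ and statistical dimension $\delta\in[c_1k,k]$. Put $s=\sqrt{m/\delta}$, so that $s\le\sqrt{\eta/c_1}\le1$.

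Split a block as $Q=Q'+Q''$ according to $\xi=\xi'+\xi''$. Let $u\in U$ maximise $u^TQ'\Pi h$, with ties broken by a fixed rule. By convexity,
$$\|\Pi(h-(1-\varepsilon)sQ^Tu)\|^2\le(1-\varepsilon)\|\Pi(h-sQ'^Tu)\|^2+\varepsilon\big\|\Pi\big(h-\tfrac{1-\varepsilon}{\varepsilon}sQ''^Tu\big)\big\|^2. \tag{12}$$

Consider the first term. For unit $x$, Lemma 3 and the bound $\mathrm E\|Q''x\|\le\varepsilon\sqrt m$ give $\mathrm E\max_{u\in U}u^TQ'x\ge(1-2\varepsilon)\sqrt m$. Since $|\xi'|\le K$, Lemma 4 applies to $\xi'$, $T$ and all of $U$, with $s_0=K$. By subadditivity of $\|\Pi\cdot\|$ and tameness,
$$\mathrm E\|\Pi(h+sT(g))\|^2\le\big(\sqrt{\delta+m}+\zeta\sqrt k\big)^2\le\delta+m+4\zeta k\le\delta+(1+\varepsilon)m.$$
Lemma 5 and the choice of $\eta$ now give $\mathrm ED_h(Q'^Tu)^2\le(1+2\varepsilon)^2m$. By (8), for large $k$,
$$\mathrm E\|\Pi(h-sQ'^Tu)\|^2\le\delta-2(1-2\varepsilon)m\sqrt{1-1/\delta}+(1+2\varepsilon)^2m\le\delta-(1-10\varepsilon)m.$$

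For the second term, condition on $h$, $Q'$ and the absolute values of the entries of $Q''$. Then $u$ is fixed, and the signs of the nonzero entries of $Q''$ are independent and uniform. The conditional expectation is an even convex function of the coefficient of each row. It can only increase when every coefficient is replaced by $sB/(\varepsilon\sqrt m)$. Applying (11) to $Q''$, together with tameness and the choice of $K$, gives
$$\mathrm E\big\|\Pi\big(h-\tfrac{1-\varepsilon}{\varepsilon}sQ''^Tu\big)\big\|^2\le\big(\sqrt{\delta+m}+o(\sqrt k)\big)^2\le\delta+2m.$$
The $o(\sqrt k)$ term does not depend on the cone. Substituting both bounds in (12) yields $\mathrm EY\ge(1-13\varepsilon)m$.

Use $n=\lfloor(1-\varepsilon)k/m\rfloor\ge1/(2\eta)$ blocks. Then $nm\ge(1-2\varepsilon)k$, so $\delta(C)\le(1-14\varepsilon)nm$. By Lemma 2, the remaining cone has statistical dimension below $c_1k$, except with probability $e^{-\varepsilon^2/(16\eta)}$.

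At least $\varepsilon k$ rows are left. By (11) and tameness, the expectation in Lemma 1 for these rows is at most $\sqrt{c_1k}+o(\sqrt k)\le c_0\sqrt{\varepsilon k}$. The limit superior of the failure probability is therefore at most $e^{-\varepsilon^2/(16\eta)}$. Since $\eta$ can be taken arbitrarily small, the claim follows.

**Step 2: part (b).** The cases $w=0$ and $\Sigma=0$ are trivial. Otherwise put $t'=t+\epsilon\|w\|\sqrt{\mathrm{Tr}(\Sigma)/k}$. By (3) with $\nu=\|\cdot\|_\Sigma$, the cone $C(L,t')\subseteq C(L,t)$ is $(2,\sqrt k/\epsilon)$-tame. Apply Step 1 with $\varepsilon=\epsilon/16$, and then (2).

**Step 3: part (a).** We may assume $L(0)>t$. Let $v_0$ be the point of $\{L\le t\}$ nearest the origin, and let $r=\|v_0\|$. Define
$$\mathcal B=\big\{x:\ \|x\|\le1,\ \ x^Tv\le(r/t)\|X^Tv\|_p\text{ for all }v\big\}.$$
Its support function is the 1-Lipschitz seminorm
$$\nu(v)=\min_z\big\{\|z\|+(r/t)\|X^T(v-z)\|_p\big\}. \tag{13}$$

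If $L(v)<t$, then $\|X^T(v-v_0)\|_p\le2t$ and $v_0^Tv\ge r^2$. Every $x\in\mathcal B$ therefore has $x^Tv\le3r$. So $x-3v_0/r$ lies in $C(L,t)$ and has norm at most $4$. This gives $\mathrm E\nu(g)\le4\sqrt k$. By Gaussian concentration, $\|\nu(g)\|_{L_q}\le C_p\sqrt k$. Here and below $C_p$ may change from line to line.

Put $C'=C(L,(1+\epsilon)t)$. If $x\in C'$, $\|x\|\le1$ and $\|X^Tv\|_p<\epsilon t$, then $x^Tv\le-x^Tv_0\le r$. Thus $\epsilon x\in\mathcal B$, and $\|\Pi_{C'}v\|\le\nu(v)/\epsilon$ for all $v$.

To bound $\nu(W)$ we linearise the minimiser in (13). This is the projection argument from the theory of $K$-convexity [10]. Let $z(g)$ be a measurable minimiser at $v=g$, and put
$$J=\mathrm E[z(g)g^T],\qquad a_n=(I-J)^Tx_n=\mathrm E\big[\big(x_n^T(g-z(g))\big)\,g\big].$$
Bessel's inequality gives $\|J\|_F^2\le\mathrm E\|z(g)\|^2\le C_pk$. Since $p>1$, Hölder's inequality gives $\|a_n\|\le C_p\|x_n^T(g-z(g))\|_{L_p}$. Hence
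$$(r/t)\Big(\sum_n\|a_n\|^p\Big)^{1/p}\le C_p\|\nu(g)\|_{L_p}\le C_p\sqrt k.$$

Let $W$ have i.i.d. symmetric coordinates. The inequalities of Khintchine and Minkowski give $\|a^TW\|_{L_q}\le C_p\|a\|\,\|W_1\|_{L_q}$. Take $z=JW$ in (13). Since $q\ge p$ and $q\ge2$,
$$\|\nu(W)\|_{L_2}\le\|J\|_F\|W_1\|_{L_2}+(r/t)\Big(\sum_n\|a_n^TW\|_{L_q}^p\Big)^{1/p}\le C_p\sqrt k\,\|W_1\|_{L_q}.$$
So $C'\subseteq C(L,t)$ is $(q,C_p\sqrt k/\epsilon)$-tame. Step 1 and (2) prove (a).

**Step 4: part (c).** Let $a$ be uniform on $\{\pm e_1,\dots,\pm e_n\}$ if $p\ge2$, and on $\{\pm n^{-1/2}\}^n$ if $p<2$. On $\mathbb R\times\mathbb R^n$ define
$$L(v_0,v)=\|1-v_0-a^Tv\|_{L_p},\qquad\nu(v)=\|a^Tv\|_{L_p}.$$
This is a finite $\ell_p$ regression problem. By symmetry of $a$,
$$\max\{|1-v_0|,\nu(v)\}\le L(v_0,v)\le|1-v_0|+\nu(v).$$
Moreover $\nu(v)$ is within constant factors of $(n^{-1}\sum_j|v_j|^q)^{1/q}$, by Khintchine's inequality when $p<2$. So (3) with $w=(1,0)$ gives $\delta(L,t)\le C_p/t^2$.

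Write $R=(R_0,R_2)$, where $R_0$ is the first column. Every unit $u\in\mathbb R^k$ has $\mathrm E|S_u|^q=\infty$. The covering argument in the proof of Lemma 6, applied to $|S_u|^q$, shows that $M_n=\inf_{\|u\|=1}\nu(R_2^Tu)$ tends to infinity in probability as $n\to\infty$.

If $L(R^Tu)<1$, then $\|u\|<1/M_n$, and so $L(R^Tu)\ge1-\|R_0\|/M_n$. A large enough $n$ proves (c). ■

## 5 Conclusions

We determined the asymptotic worst-case number of projections that a fixed symmetric, unit-variance entry law needs for convex learning, relative to the Gaussian and with no restriction on the dimension or the sample size. Over all convex losses, subgaussianity is necessary and sufficient for a finite cost, and that cost is $1/\mathrm{eff}$. For $\ell_p$ regression with $1<p<\infty$, allowing a factor $1+\epsilon$ in the loss, a finite moment of order $\max(2,p)$ is necessary and sufficient, and there is then no cost at first order.

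Our constants depend on the law and are not explicit, and Theorem 3 gives no rate of convergence. The hard instances have very large dimension, so a particular problem may cost much less than the worst case. Two questions that our method leaves open are the cost of asymmetric entries, and whether the multiplicative guarantee of Theorem 3(a) holds at $p=1$.
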